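# Gridless Restricted Isometry of Quadrature Compressive Sampling at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadrature compressive sampling (QuadCS) replaces the $N$ Nyquist samples of a radar echo by $M$ samples of a randomly mixed narrow band. Xi, Chen and Liu stated a restricted isometry property (RIP) with $M=\mathcal O(K^2\log(N/K))$ for $K$ targets on the Nyquist grid. We prove that $M=\mathcal O(K\log(eN/K))$ suffices for all but a vanishing fraction of flat-spectrum waveforms, whenever $K\le cN/\log^{21}N$. The guarantee is uniform over arbitrary real delays, with no grid and no separation. The order is optimal among all linear samplers, and the bound is new even on the grid. Some restriction on the waveform and on $K$ is necessary. In particular, for the discrete chirp and $K\le N^{1/4}$, the gridless RIP needs order $K^2$ samples, which is sharp up to logarithms.**

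***Index Terms*—Analog-to-information conversion, Chaos processes, Continuous delays, Quadrature compressive sampling, Restricted isometry property.**

## I. Introduction

An echo from $K$ point targets is determined by $K$ delays and $K$ gains. Nyquist sampling at bandwidth $B$ over an interval $T$ nevertheless produces $N=BT$ complex samples. The QuadCS receiver of Xi, Chen and Liu [1] mixes the echo with a random chipping sequence, keeps a band of width $B_{cs}$, and outputs $M=B_{cs}T$ samples. The main theorem of [1] asserts the RIP with $M=\mathcal O(K^2\log(N/K))$ for flat-spectrum waveforms and on-grid delays. The simulations there suggest the order $K\log(N/K)$, and they show a loss when delays leave the grid.

Later work makes the on-grid bound nearly linear. Using the chaos estimate of Krahmer, Mendelson and Rauhut [2], Zhang, Gan, Sun and Ling [3] proved a theorem that gives $\mathcal O(K\log^2K\log^2N)$ for waveforms of bounded peak factor. For related matrices, the order $K\log^2K\log N$ is known for subsampled circulants [4], and $K\log(2K)\log(2eN/K)$ for random rows of a flat unitary matrix [5]. Optimal recovery from randomly subsampled convolutions, without the RIP, is known at small sparsity [6].

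The closest result is that of Ailon and Rauhut [7, Thm. 2.1]. Their matrix is equivalent to on-grid QuadCS with random spectral signs. They obtain the optimal order for $K\lesssim N^{1/3}/\log^{2/3}N$ and leave open whether this restriction can be removed. For larger $K$, combining [3] with the Krahmer–Ward theorem [8] and a net loses several logarithms. Other fast transforms attain the optimal dimension in a wide range [9], but they do not have the QuadCS structure.

Off the grid, reconstruction from QuadCS data is studied in [10]. The guarantee of [11] needs separation. That of [12] does not, but it uses $\mathcal O(K\log^2N)$ unstructured Gaussian measurements.

This paper makes the following contributions.

i) For a waveform with random spectral signs or phases, we prove the RIP at the optimal order $K\log(eN/K)$, uniformly over all real delays.

ii) On the grid, the same proof extends the range of [7], for a contiguous band, to $K\le cN/\log^8N$.

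iii) We show that the hypotheses cannot simply be dropped. The theorem of [1] fails for one flat-spectrum waveform. The chirp needs order $K^2$ samples off the grid. No flat-spectrum waveform attains the optimal gridless order at $K\approx N/\log^{1/3}N$.

Sections II and III give the model. Section IV proves the main theorem, Section V examines its hypotheses, and Section VI concludes. Supporting proofs are in the Appendix.

*Notation.* Vectors in $\mathbb C^N$ are indexed by $0,\dots,N-1$. The matrix $F$ is the unitary DFT, $f_k$ is the $k$th column of $F^*$, and $D_v=\operatorname{diag}(v)$. The vector $1_Iv$ equals $v$ on $I$ and zero elsewhere. For matrices, $\|\cdot\|$ is the operator norm. We put
$$\|v\|_{(p)}=N^{1/2-1/p}\|v\|_p,$$
the $L^p$ norm of $\sqrt N v$ under the uniform probability measure. The complex absolutely convex hull is written $\operatorname{aconv}$. The least number of sets of diameter at most $\rho$ covering $\mathcal S$ is $\mathcal N(\mathcal S,\|\cdot\|,\rho)$, and
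$$\Gamma(\mathcal S,\|\cdot\|)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal S,\|\cdot\|,\rho)}\,d\rho .$$
Intersecting covers shows that $\Gamma$ is subadditive in the norm up to a factor 2. The letters $c,C$ denote positive absolute constants. Throughout, $N\ge2$, $1\le K,M\le N$, $0<\delta<1$, $0<\eta\le1/2$, and
$$L=\log(N/\eta),\qquad H=K\log(eN/K),\qquad p=12/5 .$$

## II. Signal Model and Sparse Representation

Let $s\in\mathbb C^N$ be the sampled spectrum of the transmitted waveform. As in [1], it is *flat*, meaning $|s_l|=1$ for all $l$. A delay of $\tau$ Nyquist intervals multiplies $s_l$ by $e^{-2\pi i\tau l/N}$, up to a constant phase [1, Eq. (45)]. We allow every real $\tau$. The echo of $K$ targets then has spectrum $D_su$, where $u$ belongs to
$$\mathcal E_K=\Big\{u\in\mathbb C^N:\ u_l=\sum_{k=1}^Kc_ke^{i\omega_kl},\ c_k\in\mathbb C,\ \omega_k\in\mathbb R\Big\}.$$
Its energy is $\|u\|_2^2$. Write $\mathcal U=\{u\in\mathcal E_K:\|u\|_2\le1\}$. On-grid echoes are those with $u=Fv$ for a $K$-sparse vector $v$.

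Merging delays produce signals with no on-grid counterpart. Since $((e^{ihl}-1)/(ih))^j\to l^j$ as $h\to0$, the closure of $\mathcal E_K$ contains every polynomial in $l$ of degree less than $K$. Such vectors can concentrate at the edges of the band.

## III. Frequency-Domain Representation of the QuadCS System

We adopt the discrete model of [1, Sec. IV], with its idealizations. Let $\varepsilon$ be the chipping sequence, a vector of independent uniform signs. Let $N-M$ be even, and let $R_\Omega$ restrict a vector to
$$\Omega=\{(N-M)/2,\dots,(N+M)/2-1\}.$$
The matrix $\mathbf R\hat{\mathbf P}$ of [1, Eq. (37)] is
$$G=\sqrt{N/M}\,R_\Omega FD_\varepsilon F^*,$$
and the measurements are $GD_su$. Define the *gridless restricted isometry constant*
$$\Delta_K=\sup_{u\in\mathcal U}\big|\,\|GD_su\|_2^2-\|u\|_2^2\,\big| .$$
Up to the order and phases of its columns, the QuadCS matrix of [1] is $GD_sF$. Its ordinary restricted isometry constant therefore satisfies $\delta_K\le\Delta_K$.

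## IV. Restricted Isometry Property of the QuadCS System

### A. Preliminary Estimates

We use three known results. Here $\sigma$ is a vector of independent uniform signs.

**(F1)** ([2, Thm. 1.4 and Eq. (2.1)].) Let $\mathcal A=-\mathcal A$ be a set of matrices of Frobenius norm at most 2. Suppose that
$$\Gamma(\mathcal A,\|\cdot\|)+\sup_{V\in\mathcal A}\|V\|\sqrt{\log(1/\eta)}\le c\delta .$$
Then, with probability at least $1-\eta$, $\big|\|V\sigma\|_2^2-\|V\|_F^2\big|\le\delta$ for all $V\in\mathcal A$.

**(F2)** (Talagrand; see [13].) For a closed convex set $\mathcal C$,
$$\mathbb P\{\sigma\in\mathcal C\}\,\mathbb P\{\operatorname{dist}(\sigma,\mathcal C)>x\}\le e^{-x^2/16}.$$
For a convex $\lambda$-Lipschitz function $f$, $\mathbb P\{f(\sigma)>\mathbb Ef(\sigma)+x\}\le Ce^{-cx^2/\lambda^2}$.

**(F3)** (Maurey's method.) Let $2\le q<\infty$ and $\mathcal S\subset A\operatorname{aconv}\mathcal D$, where every element of the finite set $\mathcal D$ has $\|\cdot\|_{(q)}\le1$. For every integer $m\ge1$,
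$$\log\mathcal N\big(\mathcal S,\|\cdot\|_{(q)},CA\sqrt{q/m}\big)\le m\log(e+4e|\mathcal D|/m).$$
Indeed, each point of $\mathcal S$ is the mean of a distribution on $\sqrt2A\{0,\pm1,\pm i\}\mathcal D$. One averages $m$ samples, uses the type 2 constant $C\sqrt q$ of $L^q$, and counts multisets.

The usual analysis applies (F1) to the chipping sequence. This requires entropy in the maximum norm, which costs logarithms. We instead condition on the chipping sequence and apply (F1) to the waveform. The main term then involves entropy in $\|\cdot\|_{(p)}$, where nothing is lost.

The first lemma represents an echo by on-grid atoms, at a cost that grows near the band edges. Put $d(l)=\min(l+1,N-l)$. The *halves* of the band are $\{l<\lceil N/2\rceil\}$ and its complement.

**Lemma 1**: *Let $I$ lie in one half, and let $d\ge t$ on $I$ for an integer $t\ge1$. Then*
$$1_I\,\mathcal U\subset C\min\{\sqrt K(N/t)^{1/4},\,K\}\operatorname{aconv}\{1_If_k:0\le k<N\}.$$

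***Proof***: See Appendix A.

The proof starts from Ostrovskii's reproducing filter [14, Prop. 2.1], which belongs to a line of work begun by Nemirovski. One-sided filters are also treated in [14], and related pointwise bounds appear in [15].

**Lemma 2**: *If $K\log N\le N/4$, then $\Gamma(\mathcal U,\|\cdot\|_{(p)})\le C\sqrt H$ and $\sup_{u\in\mathcal U}\|u\|_{(p)}\le CK^{1/4}$.*

***Proof***: See Appendix B.

The next lemma is the argument of [2], [3] in the form needed here.

**Lemma 3**: *Let $\mathcal S=-\mathcal S$ lie in the Euclidean unit ball and in $A\operatorname{aconv}\mathcal D$. Assume $A\ge1$, $|\mathcal D|\le2N$, and $\|\cdot\|_{(\infty)}\le1$ on $\mathcal D$. Then $\Gamma(\mathcal S,\|\cdot\|_{(\infty)})\le CAL^2$. If $M\ge C\delta^{-2}A^2L^4$, then with probability at least $1-\eta$,*
$$\big|\|GFw\|_2^2-\|w\|_2^2\big|\le\delta\qquad\text{for all }w\in\mathcal S .$$

***Proof***: See Appendix C.

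The key estimate is the following. Bounding such an operator norm by a finite $\ell_p$ norm is an idea of Ailon and Liberty [16], who used dual BCH codes.

**Lemma 4**: *With probability at least $1-\eta$, every $v\in\mathbb C^N$ satisfies*
$$\|GD_v\|\le C\big(M^{-1/2}\|v\|_{(p)}+L^2N^{-1/2}\|v\|_{(\infty)}\big).\tag{1}$$

***Proof***: See Appendix D.

### B. Main Result

**Theorem 1**: *Fix any flat $s^0$. Let $s_l=\sigma_ls^0_l$, where the $\sigma_l$ are independent uniform signs, independent of $\varepsilon$. Suppose that*
$$M\ge C\delta^{-2}\Big(K\log\frac{eN}K+\sqrt K\log\frac1\eta\Big),\qquad K\le\frac{c\,\delta^4N}{L^{21}}.\tag{2}$$
*Then $\Delta_K\le\delta$ with probability at least $1-\eta$. For the on-grid conclusion $\delta_K\le\delta$, the second condition may be replaced by $K\le c\delta^2N/L^8$.*

**Proof**: It suffices to prove $\Delta_K\le C\delta$ with probability at least $1-5\eta$, and then to rescale $\delta$ and $\eta$. Put
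$$b=\lfloor K/L^5\rfloor,\qquad k=\lceil bL\rceil,\qquad I=\{l:d(l)>b\},\qquad\mathcal V=1_I\,\mathcal U .$$
Call the $2b$ indices outside $I$ the *edge*. With $G_0=GD_{s^0}$, we have $GD_su=G_0D_u\sigma$.

*Step 1: the chipping sequence.* With probability at least $1-3\eta$, the following three properties hold.

(P1) The bound (1) holds.

(P2) Every column of $G$ has squared norm in $[1-\delta,1+\delta]$.

(P3) If $b\ge1$, then $G$ has restricted isometry constant of order $3k$ at most $\delta$.

Property (P1) is Lemma 4. For (P2), apply (F1) to $\varepsilon$ and the $2N$ matrices $\pm\sqrt{N/M}R_\Omega FD_{f_l}$. They have Frobenius norm 1 and operator norm $M^{-1/2}$, and (2) gives $M\ge C\delta^{-2}L$. For (P3), apply Lemma 3 to the image under $F^*$ of the $3k$-sparse unit vectors. Here $A^2L^4=3kL^4\le6K$.

All three properties pass to $G_0$. Fix $\varepsilon$ satisfying them.

*Step 2: the interior.* Apply Lemma 1 to both halves with $t=b+1\ge K/L^5$. It shows that $\mathcal V$ satisfies the hypotheses on $\mathcal S$ in Lemma 3, with $A=C\sqrt K(N/t)^{1/4}$. Moreover,
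$$L^4A/\sqrt N\le C(KL^{21}/N)^{1/4}.$$
Let $\mathcal A=\{G_0D_v:v\in\mathcal V\}$. By (P1), Lemmas 2 and 3, and (2),
$$\Gamma(\mathcal A,\|\cdot\|)+\sup_{V\in\mathcal A}\|V\|\sqrt{\log\tfrac1\eta}\le C\sqrt{\frac{H+\sqrt K\log(1/\eta)}M}+\frac{CL^4A}{\sqrt N}\le c\delta.\tag{3}$$
By (P2), $\|G_0D_v\|_F^2$ is within $\delta$ of $\|v\|_2^2$. Thus (F1) gives, with probability at least $1-\eta$,
$$\sup_{v\in\mathcal V}\big|\|G_0D_v\sigma\|_2^2-\|v\|_2^2\big|\le2\delta.\tag{4}$$
If $b=0$, the proof is complete. Assume $b\ge1$.

*Step 3: the cross term.* For $a$ supported on the edge, define the seminorm
$$Z(a)=\sup_{v\in\mathcal V}|\langle G_0a,G_0D_v\sigma\rangle| .$$
Fix a unit vector $a$. By (P3), $\|G_0a\|_2\le\sqrt2$. The process inside the supremum vanishes at $v=0$ and has subgaussian increments with respect to $C\|G_0D_{v-v'}\|$. Dudley's inequality and (3) give $\mathbb EZ(a)\le C\delta$.

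Put $w=1_IG_0^*G_0a$. By (P3), any $k$ entries of $w$ have Euclidean norm at most $\delta$. We separate the large entries, as in [8]. Let $w'$ be $w$ with its $k$ largest entries set to zero. Then $\|w-w'\|_2\le\delta$ and $\|w'\|_\infty\le\delta/\sqrt k$. Hence
$$Z'=\sup_{v\in\mathcal V}|\langle w',D_v\sigma\rangle|$$
differs from $Z(a)$ by at most $\delta$ on sign vectors, and it is convex and $(\delta/\sqrt k)$-Lipschitz in $\sigma$. By (F2), for a large constant $C_1$,
$$\mathbb P\{Z(a)>C_1\delta\}\le Ce^{-cC_1^2k}.$$
The unit sphere of the edge has a $1/2$-net with at most $5^{4b}$ points, and $k\ge\max(b,L)$. A union bound shows that, with probability at least $1-\eta$,
$$Z(a)\le2C_1\delta\|a\|_2\qquad\text{for all }a\text{ supported on the edge}.\tag{5}$$

*Step 4: conclusion.* For $u\in\mathcal U$, put $v=1_Iu$ and $a=D_\sigma(u-v)$. Then
$$\|GD_su\|_2^2=\|G_0a\|_2^2+2\operatorname{Re}\langle G_0a,G_0D_v\sigma\rangle+\|G_0D_v\sigma\|_2^2,$$
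and $\|u\|_2^2=\|a\|_2^2+\|v\|_2^2$. Now (P3), (4) and (5) give $\Delta_K\le C\delta$.

Finally, the on-grid part of $\mathcal U$ lies in $\sqrt K\operatorname{aconv}\{f_0,\dots,f_{N-1}\}$. For that set, use Steps 1 and 2 with $b=0$ and $A=\sqrt K$. ■

Conditioning on a random $s^0$ shows that Theorem 1 also covers independent uniform spectral phases.

For fixed $\delta\le1/2$ and $K\ge2$, the order $K\log(eN/K)$ is optimal. Every matrix with $\delta_K\le1/2$ has at least $cK\log(eN/K)$ rows, by [17, Cor. 10.8] applied to its stacked real and imaginary parts.

***Corollary 1***: *Let $N=BT$, $K\le cN/\log^{21}N$, and*
$$B_{cs}\ge C\,(K/T)\log(eBT/K).$$
*For all but a fraction $1/N$ of the codes $\sigma$, the following holds with probability at least $1-1/N$ over the chipping sequence. If $u,\hat u\in\mathcal E_K$ both fit the measured data within Euclidean error $\nu$, then $\|D_s(\hat u-u)\|_2\le2\sqrt2\,\nu$.*

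***Proof***: Apply Theorem 1 with $2K$ targets, $\delta=1/2$ and $\eta=N^{-2}$, noting that $\sqrt K\log N\le H$. Markov's inequality over $\sigma$ gives the stated probabilities. The error bound follows from $\hat u-u\in\mathcal E_{2K}$. ■

Up to its constant, this bandwidth is the empirical law [1, Eq. (54)], now with arbitrary delays.

## V. Role of the Waveform and of the Sparsity Range

In this section only the chipping sequence is random. Let $\mu=\|F^*s\|_\infty\ge1$ be the peak-to-rms ratio of the waveform.

**Theorem 2**:

*(a) If $s_l=1$ for all $l$ and $M\le N/2$, then $\delta_2\ge\cos(\pi M/N)$ for every chipping sequence.*

*(b) For every flat $s$, if $M\ge C\delta^{-2}\mu^2K^2L^6$, then $\Delta_K\le\delta$ with probability at least $1-\eta$.*

*(c) For the chirp $s_l=e^{-\pi il^2/N}$ and $K\le N^{1/4}$, we have $\mathbb P\{\Delta_K\le1/2\}\le CM^2/K^4$.*

*(d) Let $N\to\infty$ through even integers, with $K\ge N/\log^{1/3}N$ and $M\le N/2$. With probability tending to one, $\Delta_K>1/2$ for every flat $s$.*

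***Proof***: See Appendix E.

Part (a) shows that the theorem of [1] needs a hypothesis beyond flatness. The discrepancy is the factor $N^{-1/2}$ in [1, Eqs. (B.1), (B.2)]. The norm of a circulant is the largest modulus of the *unnormalized* DFT of its generator.

For even $N$, the chirp is the spectrum of a Zadoff–Chu code and has $\mu=1$. By [3], it satisfies the on-grid RIP with $M$ nearly linear in $K$. By (b) and (c), its gridless threshold is $K^2$ up to logarithms when $K\le N^{1/4}$. Thus the on-grid RIP does not imply the gridless one, and a small peak factor cannot replace the random code in Theorem 1.

Part (d) shows that a logarithmic restriction on $K$ in (2) is unavoidable.

## VI. Conclusions and Discussions

With a generic flat-spectrum waveform, QuadCS preserves the energy of every $K$-target echo with the smallest possible order of samples. The delays may be arbitrarily close, and the receiver of [1] is unchanged.

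Three limitations remain. First, the constants and the exponent 21 are not optimized, so the result is asymptotic. Second, a random spectral code typically fills the observation interval and has no constant envelope. We do not exhibit an explicit waveform with the optimal rate. Third, Corollary 1 gives stable identifiability but no efficient off-grid decoder. On the grid, the RIP gives recovery by $\ell_1$ minimization [17].

## Appendix

### A. Proof of Lemma 1

Put $n=\lceil N/2\rceil$. The reflection $l\mapsto N-1-l$ preserves $\mathcal U$ and permutes the $f_k$ up to phases. We may therefore assume $t\le n$ and $I\subset\{t-1,\dots,n-1\}$. If $K>n/4$, the bound $\|Fu\|_1\le\sqrt N$ suffices. So let $K\le n/4$, and fix $u\in\mathcal U$ with frequencies $\omega_k$. Integrals and lengths on the circle use normalized measure.

*An annihilating polynomial.* Let $a(\theta)=n^{-1/2}(e^{il\theta})_{0\le l<n}$, and let $\Pi$ be the orthogonal projection onto the span of the $a(\omega_k)$. As in [14], put $q(\theta)=\|\Pi a(\theta)\|_2^2$. This trigonometric polynomial has degree less than $n$, and
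$$0\le q\le1,\qquad q(\omega_k)=1,\qquad\int q=\frac{\operatorname{tr}\Pi}n\le\frac Kn .$$
By the Fejér–Riesz theorem, $1-q(\theta)=|P(e^{i\theta})|^2$ for a polynomial $P(z)=\sum_{m<n}\alpha_mz^m$ with no zeros in the open unit disc. There $h=-\log|P|^2$ is nonnegative and is the Poisson integral of its boundary values.

For $|\zeta|\ge1$ and $0<r<1$, we have $|re^{i\theta}-\zeta|^2\ge r|e^{i\theta}-\zeta|^2$. Multiplying over the zeros of $P$ gives
$$h(re^{i\theta})\le h(e^{i\theta})+n\log(1/r).\tag{A.1}$$

The set $\{q>1/2\}$ is a union of disjoint arcs $J$ with $\sum|J|\le2K/n\le1/2$. Outside it, $h\le2q$. Apply (A.1) with $r=1-|J|$ at an endpoint of $J$, where $h=\log2$. The corresponding Poisson kernel is at least $c/|J|$ on $J$. Hence
$$h_J:=\int_Jh\le C(|J|+n|J|^2).\tag{A.2}$$

Now take $r=1-1/t$, with Poisson kernel $\mathcal P_r$. Since $1-e^{-x}\le\min(1,x)$,
$$\Lambda:=1-\sum_m|\alpha_m|^2r^{2m}\le\int\min\{1,h(re^{i\theta})\}\le\frac{2K}n+\sum_J\int\min\{1,\mathcal P_r*(h1_J)\}.$$
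The term for $J$ is at most $h_J$. It is also at most $|J|+C\sqrt{h_J/t}$, because $\mathcal P_r(\theta)\le C/(t\theta^2)$ for $|\theta|\le\pi$.

Use the first bound when $|J|\le1/n$ and the second otherwise. By (A.2), each term is then at most $C|J|\sqrt{n/t}$. Alternatively, use the first bound for every arc. The two choices give
$$\Lambda\le C\min\{K/\sqrt{nt},\,K^2/n\}.\tag{A.3}$$

*The filter.* The Fejér mean $P_t(z)=\sum_{m<t}(1-m/t)\alpha_mz^m$ satisfies $|P_t|\le1$ on the circle. Define
$$\phi(\theta)=1-\overline{P_t(e^{i\theta})}P(e^{i\theta})=\sum_{m=-(t-1)}^{n-1}\phi_me^{im\theta}.$$
Then $\phi(\omega_k)=1$. We have $|1-z|^2\le2(1-\operatorname{Re}z)$ for $|z|\le1$, and $\min(1,m/t)\le2(1-r^{2m})$. Therefore
$$\int|\phi|^2\le2\Big(1-\sum_m|\alpha_m|^2+\sum_m|\alpha_m|^2\min(1,m/t)\Big)\le4\Lambda .$$

For $l\in I$, we have $u_l=\sum_m\phi_mu_{l+m}$, and all indices $l+m$ lie in $\{0,\dots,N-1\}$. Consequently,
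$$1_Iu=\sum_{k=0}^{N-1}\phi(2\pi k/N)\,(Fu)_k\,1_If_k .$$
The filter has at most $N$ consecutive coefficients, so $\sum_k|\phi(2\pi k/N)|^2=N\int|\phi|^2$. By Cauchy–Schwarz, the coefficients in the expansion have $\ell_1$ norm at most $2\sqrt{N\Lambda}$. Now apply (A.3). ■

### B. Proof of Lemma 2

*Covering in $\|\cdot\|_{(3)}$.* Split each half into shells $I=\{t\le d<2t\}$, where $t=1,2,4,\dots$ and $t\le N$. The atoms $(N/t)^{1/3}1_If_k$ have $\|\cdot\|_{(3)}\le1$. Their collection $\mathcal D$ has size at most $CN\log N$. Since $\sum_t(t/N)^{1/12}\le C$, Lemma 1 gives
$$\mathcal U\subset C\sqrt K\operatorname{aconv}\mathcal D.\tag{B.1}$$

*Covering in $\|\cdot\|_2$.* The set $\mathcal E_K$ lies in the affine cone $X$ over the $K$th secant variety of the rational normal curve in $\mathbb P^{N-1}$. As $2K\le N$, this cone is irreducible, of complex dimension $2K$ and degree $\binom{N-K}K$ [18, Sec. 1.3].

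Let $\kappa$ be the volume of the unit ball in $\mathbb R^{4K}$. We use two classical volume facts [19, Ch. 3]. The $4K$-dimensional volume of $X$ in the ball of radius $R$ about the origin is $(\deg X)\kappa R^{4K}$. Its volume in any ball of radius $r$ centred on $X$ is at least $\kappa r^{4K}$ (Lelong's inequality). Packing disjoint balls of radius $\rho/4$ centred on $\mathcal U$ gives
$$\log\mathcal N(\mathcal U,\|\cdot\|_2,\rho)\le H+4K\log(1+4/\rho).\tag{B.2}$$

*Interpolation.* Hölder's inequality gives $\|v\|_{(p)}^2\le\|v\|_2\|v\|_{(3)}$. With (B.1), this proves the radius bound.

For $1\le\rho\le CK^{1/4}$, use (B.1) and (F3) with $m=\lceil CK/\rho^4\rceil$ to cover $\mathcal U$ by subsets of $\|\cdot\|_{(3)}$-diameter at most $\rho^2/2$. Their Euclidean diameter is at most 2. Since $\log N\le N/K$,
$$\log\mathcal N(\mathcal U,\|\cdot\|_{(p)},\rho)\le CK\rho^{-4}\log(eN\rho/K).$$
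For $\rho<1$, intersect the cover just constructed at $\rho=1$ with the cover (B.2) of diameter $\rho^2$. This gives
$$\log\mathcal N(\mathcal U,\|\cdot\|_{(p)},\rho)\le CH+CK\log(e/\rho).$$
The square roots of both bounds integrate to at most $C\sqrt H$. ■

### C. Proof of Lemma 3

For $q=2+\log N$, we have $\|v\|_{(q)}\le\|v\|_{(\infty)}\le e\|v\|_{(q)}$. Hence (F3) gives
$$\log\mathcal N(\mathcal S,\|\cdot\|_{(\infty)},\rho)\le CA^2L^2/\rho^2\qquad(\rho\le2A).$$
The left side vanishes for $\rho\ge2\min(A,\sqrt N)$. By volume comparison, it is also at most $2N\log(1+4\sqrt N/\rho)$. Use the volume bound for $\rho\le1/N$ and the displayed bound elsewhere. This gives $\Gamma\le CAL^2$.

Next, $GFw=V_w\varepsilon$, where $V_w=\sqrt{N/M}R_\Omega FD_w$ is linear in $w$. We have $\|V_w\|_F=\|w\|_2$ and $\|V_w\|\le M^{-1/2}\|w\|_{(\infty)}$. The second claim follows from (F1). ■

### D. Proof of Lemma 4

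For a unit vector $y\in\mathbb C^M$, put $z=F^*R_\Omega^*y$, so that $G^*y=\sqrt{N/M}FD_\varepsilon z$. We show that, with probability at least $1-\eta$, every such $z$ admits a decomposition
$$FD_\varepsilon z=g+g',\qquad\|g\|_{(12)}\le C,\qquad\|g'\|_2\le CL^2\sqrt{M/N}.\tag{D.1}$$
This implies (1). Indeed, $1/p+1/12=1/2$, so Hölder's inequality gives
$$\|D_v^*G^*y\|_2\le M^{-1/2}\big(\|v\|_{(p)}\|g\|_{(12)}+\|v\|_{(\infty)}\|g'\|_2\big).$$

*Discretization.* We have $z_t=\chi_tY(t)$, where the $\chi_t$ are fixed phases and
$$Y(x)=N^{-1/2}\sum_{m=0}^{M-1}y_me^{2\pi imx/N}.$$
Divide $[0,N)$ into $M$ half-open intervals $\mathcal B$ of equal length. Since $\int_0^N|Y|^2=1$ and $\int_0^N|Y'|^2\le(2\pi M/N)^2$,
$$\sum_{\mathcal B}\sup_{\mathcal B}|Y|^2\le\frac MN\int_0^N|Y|^2+2\int_0^N|YY'|\le\frac{14M}N.\tag{D.2}$$

After rescaling an interval to unit length, the $k$th derivative of $Y$ is bounded by $(2\pi)^k$. Take the Taylor polynomial of degree $\lceil CL\rceil$ and round its coefficients to a square lattice of mesh $c/(NL)$. Thus, on each interval, $Y$ is within $1/N$ of a member of a fixed family of size $e^{CL^2}$. Restoring the phases gives a vector $\tilde z$ with $\|z-\tilde z\|_2\le N^{-1/2}$.

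We now group by amplitude, a familiar device in RIP proofs (see [20]). Rank the intervals by decreasing $\sup|Y|$, and put $J=\lfloor\log_2M\rfloor+1$. For $0\le j<J$, let $z^j$ be the restriction of $\tilde z$ to the intervals with ranks in $[2^j,2^{j+1})$. The $z^j$ have disjoint supports, and (D.2) gives
$$\|z^j\|_\infty\le5\sqrt{M/(2^jN)},\qquad\sum_j\|z^j\|_2^2\le4.\tag{D.3}$$
As $y$ varies, $(z^0,\dots,z^j)$ ranges over a deterministic set of size at most $e^{C2^jL^2}$.

*Successive projections.* Adding the levels by the triangle inequality would lose a factor $\sqrt J$. To avoid this, set $g_{-1}=0$ and $a_{-1}=0$. For each sequence $(z^0,\dots,z^j)$ that occurs, define
$$a_j^2=(1+1/J)\big(a_{j-1}^2+11\|z^j\|_2^2\big).$$
Let $g_j$ be the Euclidean projection of $g_{j-1}+FD_\varepsilon z^j$ onto the ball $\{g:\|g\|_{(12)}\le a_j\}$.

Fix such a sequence and condition on the signs outside the support of $z^j$. This fixes $g_{j-1}$. Bonami's hypercontractive inequality states, for complex coefficients, that
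$$\Big(\mathbb E\Big|\beta+\sum_t\beta_t\varepsilon_t\Big|^{12}\Big)^{1/6}\le|\beta|^2+11\sum_t|\beta_t|^2 .$$
Apply it to each coordinate, and then use the Minkowski and Jensen inequalities. We obtain
$$\mathbb E\|g_{j-1}+FD_\varepsilon z^j\|_{(12)}^2\le a_{j-1}^2+11\|z^j\|_2^2 .$$
By Markov's inequality, the closed convex set
$$\mathcal C=\{\xi\in\mathbb R^{\operatorname{supp}z^j}:\|g_{j-1}+FD_\xi z^j\|_{(12)}\le a_j\}$$
has probability at least $1/(J+1)$. By (F2), the remaining signs are within distance $C_12^{j/2}L$ of $\mathcal C$, except with probability $(J+1)e^{-C_1^22^jL^2/16}$. The map $\xi\mapsto FD_\xi z^j$ is $\|z^j\|_\infty$-Lipschitz. On this event, (D.3) therefore gives
$$\|g_{j-1}+FD_\varepsilon z^j-g_j\|_2\le5C_1L\sqrt{M/N}.\tag{D.4}$$

For a large constant $C_1$, a union bound gives (D.4) for all $j$ and all sequences, with probability at least $1-\eta$. Take $g=g_{J-1}$. Then $\|g\|_{(12)}^2\le a_{J-1}^2\le44e$. Summing (D.4) over $j$ and adding $\|z-\tilde z\|_2$ proves (D.1). ■

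### E. Proof of Theorem 2

*(a)* Here $GD_sF=\sqrt{N/M}R_\Omega FD_\varepsilon$. Its columns have unit norm. Adjacent columns have an inner product of modulus
$$\Big|\frac1M\sum_{m=0}^{M-1}e^{2\pi im/N}\Big|\ge\cos(\pi M/N).$$

*(b)* We have $\|F^*D_sf_k\|_{(\infty)}=\mu$. If $I$ is a half, then $F^*1_IF$ is convolution with a Dirichlet kernel of $\ell_1$ norm at most $CL$. Hence $\|F^*D_s1_If_k\|_{(\infty)}\le C\mu L$. By Lemma 1 with $t=1$, Lemma 3 applies to $\mathcal S=F^*D_s\mathcal U$ with $A=C\mu KL$.

*(c)* We may assume $K\ge10$. Put $n=\lfloor K/5\rfloor$ and $W=N/n^2\ge25K^2$. Define a polynomial $Q$ of degree $n-1$ by
$$Q(n^2\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .$$
Then $Q(0)=1$ and $0\le Q(y)\le\min(1,1/y)$ on $[0,n^2]$. Markov's polynomial inequality gives $|Q'|\le2$ there. With $y_l=l/W$, consider
$$u_l=(\alpha y_l+\beta y_l^2)Q(y_l)^5 .$$
These polynomials have degree less than $K$. They form a two-dimensional space $U$ in the closure of $\mathcal E_K$.

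Let $|\alpha|^2+|\beta|^2=1$. Since $Q\ge1/2$ on $[0,1/4]$, we have $\|u\|_2^2\ge cW$. Also $u_0=0$, and for indices within the band,
$$|u_l|\le\frac C{(1+y_l)^3},\qquad|u_{l+1}-u_l|\le\frac C{W(1+y_l)^2},\qquad|s_{l+1}-s_l|\le\frac{C(1+y_l)}{n^2}.$$
Let $S$ be the cyclic shift and $x=D_su$. Summing, including the wrap-around term, gives
$$\|Sx-x\|_2^2\le C(W^{-1}+Wn^{-4}+n^{-12})\le CK^{-4}\|x\|_2^2.\tag{E.1}$$

The rows of $G$ are consecutive cyclic shifts of one row. For fixed $w$, each entry of $Gw$ has second moment $\|w\|_2^2/M$. Let $\Pi$ project $\mathbb C^M$ onto the orthogonal complement of the constant vectors. Comparing each entry of $Gx$ with the first, and using (E.1), we get
$$\mathbb E\|\Pi Gx\|_2^2\le\frac1M\sum_{m=0}^{M-1}\|S^mx-x\|_2^2\le CM^2K^{-4}\|x\|_2^2 .$$
So the squared Frobenius norm of $\Pi G$ on $D_sU$ has mean at most $CM^2/K^4$.

Since $D_sU$ has dimension two, it always contains a unit vector $x$ with $Gx=\Pi Gx$. If $\Delta_K\le1/2$, that squared Frobenius norm is therefore at least $1/2$. Markov's inequality proves the claim.

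*(d)* Put $b=\lceil N/\log^{3/4}N\rceil$. If $M<K$, then $GD_s$ has a nonzero kernel vector in $\mathcal E_K$, so $\Delta_K\ge1$. We may thus assume $M\ge K\ge4b$.

We first show that every unit vector $x$ supported on $\{0,\dots,b-1\}$ is within $N^{-1/2}$ of $D_su$, for some polynomial $u$ of degree less than $K$. Let $\lambda_j$ be the Lagrange polynomials for the nodes $0,\dots,2b-1$. For $0\le l<N$,
$$|\lambda_j(l)|\le\frac{N^{2b-1}}{j!\,(2b-1-j)!}\le(2eN/b)^{2b}.$$
Let $\psi(l)$ be the Chebyshev polynomial of degree $\lfloor K/2\rfloor$ evaluated at $1+2(2b-l)/N$. Then $|\psi(l)|\le1$ for $2b\le l<N$, while $\psi(j)\ge\frac12e^{cK\sqrt{b/N}}$ for $j<b$. Define
$$u_l=\sum_{j<b}\bar s_jx_j\,\lambda_j(l)\,\psi(l)/\psi(j).$$
This has degree less than $K$, and $s_lu_l=x_l$ for $l<2b$. For $l\ge2b$ and large $N$,
$$|u_l|\le2b\exp\Big(\frac{CN\log\log N}{\log^{3/4}N}-\frac{cN}{\log^{17/24}N}\Big)\le\frac1N .$$

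Next put $R=\lfloor(\log N)/4\rfloor$. A given window of $2R+1$ chips satisfies $\varepsilon_t=(-1)^t$ throughout with probability at least $N^{-1/2}/2$. There are $\lfloor N/(2R+1)\rfloor$ disjoint windows, so one of them does with probability tending to one. Let $t_0$ be its centre.

Take $x_l=b^{-1/2}e^{-2\pi ilt_0/N}$ for $l<b$, and zero otherwise. The Dirichlet kernel $F^*x$ has energy at most $CN/(bR)=o(1)$ outside the window. Hence $FD_\varepsilon F^*x$ is within $o(1)$ of the shift of $x$ by $N/2$, which is supported in $\Omega$. The approximating polynomial $u$ therefore satisfies $\|u\|_2=1+o(1)$ and
$$\|GD_su\|_2^2\ge(1-o(1))N/M\ge2-o(1),$$
uniformly in $s$. ■

## References

[1] F. Xi, S. Chen, and Z. Liu, "Quadrature compressive sampling for radar signals," arXiv:1401.1346.

[2] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," arXiv:1207.0235.

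[3] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630.

[4] M. Huang, Y. Pang, and Z. Xu, "Improved bounds for the RIP of subsampled circulant matrices," arXiv:1808.07333.

[5] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[6] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," arXiv:1610.04983.

[7] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," arXiv:1301.0878.

[8] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[9] V. Jain, N. S. Pillai, A. Sah, M. Sawhney, and A. Smith, "Fast and memory-optimal dimension reduction using Kac's walk," *Ann. Appl. Probab.*, vol. 32, 2022.

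[10] F. Xi, S. Chen, Y. D. Zhang, and Z. Liu, "Gridless quadrature compressive sampling with interpolated array technique," arXiv:1503.00436.

[11] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," arXiv:1207.6053.

[12] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," arXiv:1503.02893.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[15] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," arXiv:2006.07340.

[16] N. Ailon and E. Liberty, "Fast dimension reduction using Rademacher series on dual BCH codes," *Discrete Comput. Geom.*, vol. 42, 2009.

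[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[19] E. M. Chirka, *Complex Analytic Sets*. Kluwer, 1989.

[20] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.
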